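# The loop series for the permanent as a truncated graph zeta function

Claude

*Autonomous unpublished manuscript*

**Abstract.** Watanabe and Chertkov expressed the ratio between the permanent $Z$ of a non-negative $N\times N$ matrix and its Belief Propagation (BP) estimate $Z_{BP}$ through a second permanent, built from the beliefs $\beta$. We determine the size of this ratio. Let $\Lambda$ be the series for half the logarithm of the Ihara $\zeta$-function with edge weights $\beta/(1-\beta)$, truncated at order $\Theta(\ln^2N)$. It is computed from $\beta$ in polynomial time. We prove that $\ln(Z/Z_{BP})$ and $\Lambda$ agree up to a factor polylogarithmic in $N$ whenever the sum of the two largest beliefs in each row is bounded away from one. Nothing is assumed about degrees, girth or expansion, and each exceptional row costs only a polylogarithmic additive term. The upper bound follows from a finer formula, with leading constant one and an explicit remainder, which also controls the error of the beliefs. For $d$-regular bipartite graphs of girth $g$ with $d\ge3$, the bound $O(N/g)$ on $\ln(Z/Z_{BP})$ improves to $N(d-1)^{1-g/2}(g\ln d)^{O(1)}$.

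## 1. Introduction

The permanent $Z=\mathrm{Perm}(P)$ of a non-negative matrix is $\#P$-hard to compute [2], and the approximation scheme of [3] is randomized. BP supplies a fast deterministic estimate $Z_{BP}$, and one would like to know how good it is on the matrix at hand. Loop calculus [4] answers with a signed sum over exponentially many subgraphs. For an interior BP solution $\beta$, the main theorem of Watanabe and Chertkov [1] evaluates that sum:

$$
\frac{Z}{Z_{BP}}=\frac{\mathrm{Perm}\big(\beta_i^j(1-\beta_i^j)\big)}{\prod_{i,j}(1-\beta_i^j)}. \tag{1}
$$

The right side is again a permanent, so (1) does not reveal how large the ratio is.

The extreme values are now understood. Gurvits [6] deduced $Z\ge Z_{BP}$ from Schrijver's inequality [5], and Vontobel [7] showed that $Z_{BP}$ is given by a convex program. Anari and Rezaei [8] proved $Z\le2^{N/2}Z_{BP}$. Dong and Jain [9] refined the factor to $2^{2N/g}$ for support graphs of girth $g$. Corrections to BP lower the base $\sqrt2$ [10, 11], and other deterministic algorithms approximate $\ln Z$ within $\varepsilon N$ or $o(N)$ [12, 13]. For regular graphs, $\ln(Z/Z_{BP})$ is $o(N)$ when short cycles are rare [14]. It is of order $N$ for vertex-transitive graphs of fixed degree with a short cycle [15]. These results do not locate $\ln(Z/Z_{BP})$, for a given matrix, in the range between $1$ and $N$.

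There is a natural candidate for the answer. The Hessian of the Bethe free energy is governed by a graph $\zeta$-function [16], and Mori and Tanaka [17] derived the correction $\sqrt\zeta$ from an expansion over graph covers of large degree. For the permanent this correction is infinite, because the underlying non-backtracking walk never dies. For the same reason, correlation-decay arguments for matchings at bounded activity [18] do not apply directly.

**Our results.** We show that a truncation $\Lambda$ of $\frac12\ln\zeta$ nevertheless determines the size of (1).

(i) Section 3 writes the gap between the exact and the Bethe entropy as an integral of non-negative cycle terms.

(ii) Section 5 proves $\ln(Z/Z_{BP})\approx\Lambda$ with a remainder that is explicit in $\beta$ (theorem 4). The theorem covers every non-negative matrix with $Z>0$, whether or not $\beta$ is interior. It also bounds the distance from $\beta$ to the exact marginals.

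(iii) Sections 6 and 7 prove our main result, theorem 10. If the sum of the two largest beliefs in each row is bounded away from one, then

$$
(\ln N)^{-O(1)}\,\Lambda\ \le\ \ln(Z/Z_{BP})\ \le\ (\ln N)^{O(1)}\,\Lambda .
$$

(iv) Under the same condition, corollary 11 replaces the $1/g$ decay of [9] by exponential decay.

Rows that violate the condition are charged for individually. We therefore do not improve the worst case over all matrices. Our polylogarithmic exponents are large and have not been optimized.

## 2. Background (I): Matchings, Entropy and the Bethe Free Energy

Assume $Z>0$ and let $(V,E)$ be the bipartite support graph of $P$. Put $s_v=1$ on rows and $s_v=-1$ on columns. For $x\in\mathbb R_{\ge0}^E$ write $|x|=\sum_ex_e$ and $m_v=1-\sum_{e\ni v}x_e$. Let $x\setminus e$ denote $x$ with $x_e$ set to zero.

The polytope $\mathcal M=\{x\ge0:\ m_v\ge0\text{ for all }v\}$ consists of the edge marginals of random matchings. Let $H(x)$ be the largest entropy of a random matching with marginals $x$. This function is concave and continuous on $\mathcal M$. The Bethe entropy and the *entropy gap* are

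$$
H_{BP}(x)=\sum_e\big((1-x_e)\ln(1-x_e)-x_e\ln x_e\big)-\sum_vm_v\ln m_v,\qquad \Delta=H-H_{BP}.
$$

On doubly stochastic $x$, put $F=H+\sum_ex_e\ln P_e$ and $F_{BP}=F-\Delta$. Then $\ln Z=\max F$, attained at the exact marginals $p$, and $\ln Z_{BP}=\max F_{BP}$. We let $\beta$ be any maximizer of $F_{BP}$. Since $\ln Z\ge F(\beta)$,

$$
\ln(Z/Z_{BP})\ge\Delta(\beta). \tag{2}
$$

For edge weights $\lambda$ and monomer weights $h$, define

$$
\Xi=\sum_{\text{matchings }M}\ \prod_{e\in M}\lambda_e\prod_{v\text{ unmatched}}h_v .
$$

A subscript on $\Xi$ lists deleted vertices, and $\Xi^e$ has the edge $e$ deleted. The Heilmann–Lieb identity [19] states that, for $u\ne v$ and all real $h$,

$$
\Xi\,\Xi_{uv}-\Xi_u\Xi_v=-s_us_v\sum_{\text{paths }\gamma:\,u\to v}\lambda^\gamma\,\Xi_\gamma^2,\qquad \lambda^\gamma=\prod_{e\in\gamma}\lambda_e. \tag{3}
$$

For positive $h$ and positive weights on the support of $x$, the Gibbs inequality reads

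$$
H(x)\le\ln\Xi-\sum_ex_e\ln\lambda_e-\sum_vm_v\ln h_v. \tag{4}
$$

Call $x$ *interior* if all $m_v>0$. Edges with $x_e=0$ are allowed, and are discarded. By the theory of exponential families [20], an interior $x$ is the marginal vector of the Gibbs measure with $h\equiv1$ and unique positive weights $\lambda$. These weights depend smoothly on $x$ for a fixed support. They give equality in (4), and $\partial H/\partial x_e=-\ln\lambda_e$. We call this measure *the model $x$*. In it $m_v=\Xi_v/\Xi$.

The monomer correlations are

$$
C(u,v)=s_us_v\Big(1-\frac{\Xi\,\Xi_{uv}}{\Xi_u\Xi_v}\Big)\quad(u\neq v),\qquad C(v,v)=1. \tag{5}
$$

They are symmetric, and non-negative by (3). If $n_a$ indicates that $a$ is unmatched, then $\sum_as_an_a=0$. Taking the covariance with $n_v$ gives the sum rule

$$
\sum_am_aC(a,v)=1. \tag{6}
$$

## 3. A Positive Cycle Formula for the Entropy Gap

For an edge $e=uv$ in the model $x$, set

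$$
\rho_e=\frac{\Xi^e\,\Xi_{uv}}{\Xi_u\Xi_v}-1,\qquad r_e=\frac{\rho_e}{1+\rho_e}.
$$

By (3), $\rho_e$ is a sum of positive terms, one for each simple cycle through $e$. Csikvári [15] used (3) in this way on vertex-transitive graphs. The next statement carries out his computation edge by edge.

**Proposition 1.** *In the model $x$,*

$$
\lambda_e=\frac{x_e(1-x_e)}{(1+\rho_e)\,m_um_v},\qquad \frac{\partial\Delta}{\partial x_e}=\ln(1+\rho_e). \tag{7}
$$

*Consequently, for all $x'\le x$ in $\mathcal M$ and all $K>0$,*

$$
\Delta(x)=\int_0^1\sum_ex_e\ln\big(1+\rho_e(tx)\big)\,dt,\qquad 0\le\Delta(x)-\Delta(x')\le K|x-x'|+Ne^{-K}. \tag{8}
$$

**Proof.** The formula for $\lambda_e$ follows from $x_e=\lambda_e\Xi_{uv}/\Xi$ and $1-x_e=\Xi^e/\Xi$. Together with $\partial H_{BP}/\partial x_e=\ln\big(m_um_v/(x_e(1-x_e))\big)$, it gives the derivative. The integral formula follows since $\Delta(0)=0$, and monotonicity follows since $\rho_e\ge0$.

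For the last inequality, continuity lets us assume that $x$ is interior. From $\Xi^e\le\Xi$ and $\Xi_{uv}\le\Xi_v$ we get $1+\rho_e\le1/m_u$. Let $d_u$ be the mass of $x-x'$ in row $u$. At the point $x-t(x-x')$ we have $m_u\ge td_u$. Row $u$ therefore contributes at most $\int_0^1d_u\ln(1/(td_u))\,dt=d_u\ln(e/d_u)\le Kd_u+e^{-K}$. ∎

We also need the effect of inserting a whole edge. Edge-by-edge comparisons of BP estimates appear in [21]. Here all the other marginals are held fixed.

**Lemma 2.** *Let $x$ be interior, $e=uv$ and $t=x_e>0$. Let $C'$ be the value of $C(u,v)$ in the model $x'=x\setminus e$. Then*

$$
t\ln(1+\rho_e)-\ln(1+t^2\rho_e)\ \le\ \Delta(x)-\Delta(x')\ \le\ \ln\Big(1+\frac{t}{1-t}\,C'\Big). \tag{9}
$$

*If $t\le1-\delta$ and $C'<\delta^3/2$, then $\rho_e\le2C'/\delta^2$.*

**Proof.** Write $m'_u=m_u+t$ and $m'_v=m_v+t$. For the upper bound, start from the model $x'$. Add $e$ with weight $t(1-t)/(m'_um'_v)$, and put $h_u=m_u/m'_u$ and $h_v=m_v/m'_v$. The partition function is multiplied by

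$$
1-2t+t^2(1+C')+t(1-t)(1+C')=1-t+tC'.
$$

Substitute these weights in (4) at $x$ and subtract the Bethe entropies. This gives the upper bound.

For the lower bound, start from the model $x$. Delete $e$, and put $h_u=m'_u/m_u$ and $h_v=m'_v/m_v$. We call the result the *cut model*. The partition function is multiplied by

$$
(1-t)+2t+\frac{t^2(1+\rho_e)}{1-t}=\frac{1+t^2\rho_e}{1-t}.
$$

Now (4) at $x'$, with the value of $\lambda_e$ from (7), gives the lower bound.

Finally let $t$ vary in $(0,x_e]$, which leaves $C'$ fixed. Whenever $\rho_e\le\delta$, (9) gives $t\rho_e(1-t-\rho_e/2)\le tC'/\delta$, so $\rho_e\le2C'/\delta^2<\delta$. Thus the continuous function $\rho_e$ never equals $\delta$. If it exceeded $\delta$ throughout, (7) would give $\Delta(x)-\Delta(x')\ge x_e\delta/2$, contradicting (9). ∎

## 4. Background (II): Non-backtracking Walks and the Graph $\zeta$-function

Fix $0<\delta\le1/4$ and an integer $K\ge4$. From now on, constants in $O(\cdot)$ and positive constants $c$ depend only on $\delta$. The letter $\nu$ denotes an absolute constant. Both $c$ and $\nu$ may change from line to line.

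Let $\mathcal M_\delta=\{x\in\mathcal M:\ x_e\le1-\delta\text{ for all }e\}$. For $x\in\mathcal M_\delta$ put $w_e=x_e/(1-x_e)$. A *walk* always means a non-backtracking walk, and its weight is the product of the $w_e$ along it.

Let $B$ be the matrix on directed edges with $B_{ff'}=w_{f'}$ if $f'$ can follow $f$ in a walk, and zero otherwise. The weighted Ihara function is $\zeta(t)=\det(I-tB)^{-1}$. The Taylor polynomial of degree $K$ of $\frac12\ln\zeta$, evaluated at $t=1$, is

$$
\Lambda=\sum_{k=1}^K\frac{\operatorname{tr}B^k}{2k}.
$$

Let $A_k(u,v)$ be the total weight of walks with $k$ edges from $u$ to $v$. Thus $A_0=I$, and $A_{j+k}\le A_jA_k$ entrywise. Define

$$
\Gamma=\sum_{k=0}^{K-1}A_k,\qquad \ell_e=\frac{\partial\Lambda}{\partial w_e},\qquad \sigma_v=\max_uA_K(u,v),
$$

$$
Q=\sum_ex_e\ell_e^2,\qquad S=\sum_v\sigma_v,\qquad \mathcal E=Q+S+Ne^{-K}.
$$

The quantity $Q$ is quadratic in the loop weights. Informally, $S$ counts the regions that a walk can still tell apart after $K$ steps. All these quantities are non-decreasing in $x$. They grow by at most a bounded factor if every weight is multiplied by $1+O(1/K)$.

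**Lemma 3.** *Let $x\in\mathcal M_\delta$.*

*(a) Each $A_k$ is symmetric, with row sums at most $1/\delta$.*

*(b) For $e=uv\in E$, we have $\Gamma^{x\setminus e}(u,v)\le\ell_e\le\Gamma(u,v)$.*

*(c) $\Gamma^2(u,v)=O(K^3)\,(\Gamma(u,v)+\sigma_v)$.*

*(d) Suppose $\ell_e\le\varepsilon\le K^{-3}$ on the support of $x$. Then all entries of $\Gamma$ are $O(1)$, and $\Lambda\le(1+O(K^3\varepsilon))\Lambda^{\rm cyc}$, where $\Lambda^{\rm cyc}$ is the total weight of simple cycles of length at most $K$.*

**Proof.** (a) The weight of $e_1\cdots e_k$ is

$$
\frac1{1-x_{e_k}}\cdot x_{e_1}\prod_{i\ge2}\frac{x_{e_i}}{1-x_{e_{i-1}}}.
$$

The first factor is at most $1/\delta$. The rest is the probability of the walk under a substochastic Markov chain.

(b) Differentiating the traces shows that $\ell_e$ is the weight of the walks from $u$ to $v$ with fewer than $K$ edges whose first and last edges differ from $e$.

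(c) Two consecutive walks can be written uniquely as $\alpha\tau$ and $\tau^{-1}\alpha'$, where $\alpha\alpha'$ is a walk. Given $\alpha\alpha'$, there are at most $2K$ positions for the junction. By (a), $\sum_\tau w(\tau)^2\le K/\delta^2$ at each position. Hence $\Gamma^2=O(K^2)\sum_{k<2K}A_k$ entrywise. For $k\ge K$ we have $A_k(u,v)\le(A_{k-K}A_K)(u,v)\le\sigma_v/\delta$.

(d) By (b), the oriented simple cycles of length at most $K$ through a vertex $a$ have weight at most $\sum_{e\ni a}w_e\ell_e\le\varepsilon/\delta$. Cut a non-empty walk from $v$ to $v$ at its first repeated vertex. This splits it into a path, a simple cycle and a further walk, so $\Gamma(v,v)-1=O(K^2\varepsilon)$.

The walks from $u$ that first reach $v$ at their last step are disjoint events for the chain in (a). Hence $\Gamma(u,v)\le\Gamma(v,v)/\delta=O(1)$.

Each loop, taken up to rotation and reversal, has coefficient at most one in $\Lambda$, and simple cycles have coefficient one. A non-simple loop can be rotated into a simple cycle followed by a non-empty closed walk. Therefore $\Lambda-\Lambda^{\rm cyc}\le2K\Lambda^{\rm cyc}\max_v(\Gamma(v,v)-1)$. ∎

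## 5. Loop Series as a Truncated $\zeta$-function

Call a row *saturated* if its two largest beliefs sum to more than $1-2\delta$. Let $N_\delta$ be the number of saturated rows, and let $\beta^\circ$ be $\beta$ with those rows set to zero. We measure the error of the beliefs by

$$
\chi(p,\beta)=\sum_{e:\ p_e+\beta_e>0}\frac{(p_e-\beta_e)^2}{p_e+\beta_e}.
$$

**Theorem 4.** *Let $P$ be any non-negative matrix with $Z>0$, and evaluate $\Lambda$, $Q$ and $S$ at $\beta^\circ$. For every $K\ge4$ and $0<\eta\le1$,*

$$
\Big|\ln\frac Z{Z_{BP}}-\Lambda\Big|+\chi(p,\beta)\ \le\ \eta\Lambda+O\big((K/\eta)^\nu\big)\,\big(Q+S+N_\delta+Ne^{-K}\big).
$$

Subsections 5.1 and 5.2 compare the exact correlations $C$ with the walk sums $\Gamma$. Subsection 5.3 deduces that $\Delta\approx\Lambda$. Subsection 5.4 passes from $\Delta$ to $Z/Z_{BP}$.

### 5.1. A walk equation for the exact correlations

For a directed edge $f=(a\to a')$, write $\bar f$ for its reversal.

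**Lemma 5.** *Fix an interior $x$ and a vertex $v$. There are numbers $y_f,z_f\ge0$ on the directed edges of the support such that, for every vertex $a$ and every $f=(a\to a')$,*

$$
C(a,v)=\mathbf 1_{a=v}+\sum_{f'\text{ leaving }a}w_{f'}y_{f'},\qquad z_f=\mathbf 1_{a'=v}+\sum_{f'\text{ leaving }a',\ f'\ne\bar f}w_{f'}y_{f'}, \tag{10}
$$

$$
\big|y_f-(1-r_f)z_f-r_fz_{\bar f}\big|\le2\sqrt{r_f(1-r_f)\,z_fz_{\bar f}}. \tag{11}
$$

*In particular $z_f\le C(a',v)$, and*

$$
|y_f-z_f|\le2\sqrt{r_f}\,\big(C(a,v)+C(a',v)\big). \tag{12}
$$

On a tree $y=z$, and (10) is linearized BP. Inequality (11) comes from the discriminant of a Rayleigh difference, a device familiar from the theory of stable polynomials [22].

**Proof.** Let $D=\partial/\partial h_v$ at $h\equiv1$, and put $\kappa_f=-(1-x_f)s_{a'}s_v/m_v$. Define

$$
y_f=\kappa_f\,D\ln(\Xi_{aa'}/\Xi_a),\qquad z_f=\kappa_f\,D\ln(\Xi_{a'}/\Xi^f).
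$$

Definition (5) says that $D\ln(\Xi/\Xi_a)=s_as_vm_vC(a,v)$. The same sign rule, in the graphs with $a$ or $f$ deleted, gives $y_f,z_f\ge0$. (If $a=v$, then $y_f=0$.)

The first equation in (10) is the logarithmic derivative of

$$
\Xi/\Xi_a=h_a+\sum_{a'}\lambda_{aa'}\Xi_{aa'}/\Xi_a .
$$

The second is the logarithmic derivative of the corresponding expansion of $\Xi^f/\Xi_{a'}$.

The four functions $\Xi^f,\Xi_a,\Xi_{a'},\Xi_{aa'}$ are affine in $h_v$. Denote their logarithmic derivatives by $\alpha,\alpha_a,\alpha_{a'},\alpha_{aa'}$. By (3), $\Xi^f\Xi_{aa'}-\Xi_a\Xi_{a'}\ge0$ for all real $h_v$. Taking $h_v=1-1/t$ gives

$$
(t-\alpha)(t-\alpha_{aa'})\ge(1-r_f)(t-\alpha_a)(t-\alpha_{a'})\qquad\text{for all real }t.
$$

The map $t\mapsto\kappa_f(t-\alpha)$ sends $\alpha,\alpha_a,\alpha_{a'},\alpha_{aa'}$ to $0,\,-z_{\bar f},\,z_f,\,y_f-z_{\bar f}$. Hence

$$
r_ft^2+\big((1-r_f)z_f+r_fz_{\bar f}-y_f\big)t+(1-r_f)z_fz_{\bar f}\ge0\qquad\text{for all real }t.
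$$

The discriminant is non-positive, which is (11). It implies $|y_f-z_f|\le2\sqrt{r_f}(z_f+z_{\bar f})$. Finally, (10) gives $z_f\le C(a',v)$ and $z_{\bar f}\le C(a,v)$. ∎

### 5.2. From walks to correlations

The error in (12) involves the unknown numbers $r_f$. Lemma 2 bounds them by correlations in a model with one edge fewer, which permits an induction. The extra vector $\xi$ below is needed only in subsection 5.4.

**Lemma 6.** *There is $c_0=c_0(\delta)>0$ such that the following holds for $0<\varepsilon\le c_0K^{-6}$. Let $x\in\mathcal M_\delta$ and $\xi\ge0$ have disjoint supports, with $x+\xi$ interior. Suppose that, for all $e$ in the support of $x$ and all $v$,*

$$
\ell_e(x)\le\varepsilon,\qquad \sigma_v(x)\le\varepsilon\,m_v(x+\xi),\qquad \sum_{f\ni v}\xi_f\le\varepsilon/K. \tag{13}
$$

*Compute $\Gamma,\sigma$ from $x$, and $\rho,C$ in the model $x+\xi$. Then $\rho_e=O(\varepsilon)$ on the support of $x$, and $C(u,v)=O(\Gamma(u,v)+\varepsilon)$ for all $u,v$. If $\xi=0$, then moreover*

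$$
|C(u,v)-\Gamma(u,v)|=O\big(K^3\sqrt\varepsilon\,\Gamma(u,v)+T_v\big),\qquad T_v=\sum_a\sigma_aC(a,v). \tag{14}
$$

**Proof.** Suppose first that $\rho_e\le C_0\varepsilon$ on the support of $x$, and put $\theta=\sqrt{C_0\varepsilon}$. The constants below do not depend on $C_0$, provided $\theta K^3$ is small enough.

Fix $v$ and let $\phi=C(\cdot,v)$. Put $R=T_v+\varepsilon\max\phi$, or $R=T_v$ if $\xi=0$. Write $y_f=z_f+(y_f-z_f)$ and iterate (10) for $K$ steps along the support of $x$, starting from $u$. Four kinds of terms arise.

- The indicators contribute exactly $\Gamma(u,v)$.
- By (12) and (13), the edges of $\xi$ at any one vertex contribute $O(\varepsilon/K)\max\phi$. By lemma 3(a), their total is $O(\varepsilon\max\phi)$.
- The terms $z_f$ left after $K$ steps contribute at most $(A_K\phi)(u)\le T_v$.
- By (12), the differences $y_f-z_f$ contribute $O(\theta)\big((\Gamma\phi)(u)+T_v\big)$ in absolute value.

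Thus, entrywise,

$$
|\phi-\Gamma(\cdot,v)|\le O(\theta)\,\Gamma\phi+O(R). \tag{15}
$$

Let $\psi=\Gamma(\cdot,v)+R$. Since $\sigma_v\le T_v\le R$, parts (a) and (c) of lemma 3 give $\Gamma\psi=O(K^3)\psi$. Iterating $\phi\le O(\psi)+O(\theta)\Gamma\phi$ therefore yields $\phi=O(\psi)$. The remainder of the iteration tends to zero because $\Gamma$ has row sums $O(K)$. Substituting in (15),

$$
|\phi-\Gamma(\cdot,v)|=O\big(\theta K^3\,\Gamma(\cdot,v)+R\big).
$$

By (6) and (13), $T_v\le\varepsilon$. Lemma 3(d) now gives $\max\phi\le O(1)+O(\varepsilon)\max\phi$. Hence $\max\phi=O(1)$ and $R=O(\varepsilon)$. This proves $C=O(\Gamma+\varepsilon)$, and it proves (14) once $C_0$ is fixed.

It remains to establish $\rho_e\le C_0\varepsilon$. We use induction on the size of the support of $x$, the empty support being trivial. For $e=uv$ in the support, the pair $(x\setminus e,\xi)$ still satisfies (13). By induction, the argument above applies to it. With lemma 3(b), it gives $C'=O(\ell_e+\varepsilon)=O(\varepsilon)$ in the model $(x+\xi)\setminus e$. Lemma 2 then gives $\rho_e=O(\varepsilon)$, with a constant independent of $C_0$. Choose $C_0$ to be that constant, and then choose $c_0$ small. ∎

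Conditions (13) can be enforced by *trimming*. Suppose that $x+\xi\in\mathcal M$ and that $\xi$ satisfies the third condition. Delete from $x$ the edges with $\ell_e>\varepsilon$. Then multiply each entry $uv$ of $x$ and of $\xi$ by $(1-\mu_u)(1-\mu_v)$, where

$$
\mu_v=\min\{1,\ \sigma_v/\varepsilon+e^{-K}\}.
$$

Afterwards $m_v\ge\mu_v>0$, and vertices with $\mu_v=1$ are isolated. So the result is interior and satisfies (13). The mass removed is at most

$$
Q/\varepsilon^2+\sum_v\mu_v\le2\mathcal E(x)/\varepsilon^2. \tag{16}
$$

### 5.3. The entropy gap at prescribed marginals

**Proposition 7.** *For $x\in\mathcal M_\delta$ and $0<\eta\le1$,*

$$
|\Delta(x)-\Lambda(x)|\le\eta\Lambda(x)+O\big((K/\eta)^{13}\big)\,\mathcal E(x).
$$

**Proof.** It suffices to prove this for small $\eta$, with $O(\eta)$ in the first term. Trim $x$ with $\varepsilon=c_0(\eta/K)^6$ and $\xi=0$. By (8), (16) and $\partial\Lambda/\partial x_e=O(K)$, this changes $\Delta$ and $\Lambda$ by $O(K\mathcal E/\varepsilon^2)$. We may therefore assume (13). It then holds for every $x'\le x$.

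*Inserting the edges in random order.* Give the edges independent uniform times in $[0,1]$, and let $x^t$ be the restriction of $x$ to the edges with time less than $t$. For $e=uv$, with $v$ a column, let $C_e$ and $\Gamma_e$ be the values of $C(u,v)$ and $\Gamma(u,v)$ just before $e$ is inserted. Define $T_e$ from $T_v$ in the same way, but always with the coefficients $\sigma_a(x)$ of the full vector. Then $T_e\le1$, and (14) still applies.

Every simple cycle has a last edge, and inserting $e$ raises $\Lambda$ by at least $w_e\Gamma_e$. Hence

$$
\Lambda^{\rm cyc}\le\sum_ew_e\Gamma_e\le\Lambda.
$$

At time $t$, the edges still missing at $v$ have total mass at most $m_v(x^t)$. By (6), $\sum_vm_v(x^t)T_v(x^t)=S$. A given edge is missing with probability $1-t$, independently of the others. Therefore

$$
\mathbb E\sum_ex_eT_e\le\int_0^1\min\Big\{\frac S{1-t},\,N\Big\}dt\le KS+Ne^{-K}.
$$

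Combining these estimates with (14) and lemma 3(d), we obtain

$$
\mathbb E\sum_ew_eC_e=(1+O(\eta))\Lambda+O(K\mathcal E). \tag{17}
$$

By (9), $\Delta(x)\le\sum_ew_eC_e$ for every order. This proves the upper bound.

*The lower bound.* Replace $x$ by $(1-\eta/K)x$. This does not increase $\Delta$, multiplies $\Lambda$ by $1-O(\eta)$, and makes every $m_v\ge\eta/K$. Put $J=(K/\eta)^2$. By (17), it is enough to show that inserting $e=uv$ raises $\Delta$ by at least

$$
(1-O(\eta))\,w_eC_e-O(Jx_ee^{-K}). \tag{18}
$$

Let $x'$ be the vector before the insertion, let $t=x_e$, and let $\rho$ be the value of $\rho_e$ after the insertion. By (9) and lemma 6, the increase is at least $(1-O(\varepsilon))\,t(1-t)\rho$.

Let $\hat C$ be the value of (5) at $(u,v)$ in the cut model of lemma 2. By (3), $\Xi^e\Xi_{uv}-\Xi_u\Xi_v$ does not depend on $h_u$ or $h_v$. The monomer weights of the cut model multiply each of $\Xi_u,\Xi_v$ by $(1+t\rho)/(1-t)$. Thus $\hat C\le(1-t)^2\rho$, and the increase is at least $(1-O(\varepsilon))\,w_e\hat C$.

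We now compare $\hat C$ with $C_e$. Absorb $h_u,h_v$ into the adjacent edge weights, which does not change $\hat C$. By (7) and lemma 6, the cut model and the model $x'$ both give an edge $f=aa'$ the weight

$$
e^{O(\varepsilon)}\,\frac{x_f(1-x_f)}{m_a(x')\,m_{a'}(x')}.
$$

In both, the weights at a vertex sum to at most $J$. For a vertex set $U$ and $a\notin U$, consider

$$
R_U(a)=\frac{\Xi_{U\cup a}}{\Xi_U}=\Big(1+\sum_{a'\notin U}\lambda_{aa'}R_{U\cup a}(a')\Big)^{-1}\le1 .
$$

The derivative of $\ln(1+e^s)$ is at most $J/(1+J)$ when $e^s\le J$. Downward induction on $U$ shows that $\ln R_U(a)$ differs between the two models by $O(J\varepsilon)$.

By (3), a path $u=a_0,\dots,a_k=v$ contributes to $C(u,v)$ the term

$$
\frac{R_0R_k}{m_um_v}\prod_{i=1}^k\lambda_{a_{i-1}a_i}R_{i-1}R_i,\qquad R_i=R_{\{a_0,\dots,a_{i-1}\}}(a_i).
$$

For $k\le2JK$, its values in the two models differ by a factor $e^{O(J^2K\varepsilon)}=1+O(\eta)$.

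Summing the $i$th factor of the product over $a_i$ gives $1-R_{i-1}\le J/(1+J)$. So the product is the probability that a killed self-avoiding process follows the path, and distinct paths to $v$ are disjoint events. Paths with $k>2JK$ therefore contribute at most $J\,(J/(1+J))^{2JK}\le Je^{-K}$ to $C_e$. Hence $\hat C\ge(1-O(\eta))C_e-Je^{-K}$, which proves (18). ∎

### 5.4. From the entropy gap to $Z/Z_{BP}$

**Proof of theorem 4.** The exact marginals $p$ are unknown, but concavity lets us work close to $\beta$. Put $\varepsilon=cK^{-6}$ with $c$ sufficiently small, and set

$$
\tau=\frac{\varepsilon}{2K^2},\qquad q=(1-\tau)\beta+\tau p,\qquad \mathcal E^*=\mathcal E(\beta^\circ)+N_\delta .
$$

Unless an argument is shown, $\Lambda$, $\ell_e$ and $Q$ refer to $\beta^\circ$. By (2) and the concavity of $F$,

$$
0\le\tau\Big(\ln\frac Z{Z_{BP}}-\Delta(\beta)\Big)\le\Delta(q)-\Delta(\beta)-\big(F_{BP}(\beta)-F_{BP}(q)\big). \tag{19}
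$$

*Step 1: the Bethe cost of moving to $q$.* Let $E^\circ$ be the set of edges in unsaturated rows. Put

$$
k_e=q_e\ln(q_e/\beta_e)-q_e+\beta_e\ \ge\ \frac{(q_e-\beta_e)^2}{2\max(q_e,\beta_e)},\qquad \mathcal D=\sum_{e\in E^\circ}k_e,
$$

omitting edges with $q_e=\beta_e=0$. We claim the following quantitative form of Vontobel's concavity theorem [7]:

$$
F_{BP}(\beta)-F_{BP}(q)\ge\tfrac\delta3\,\mathcal D. \tag{20}
$$

Let $d=q-\beta$ and $x=\beta+td$, with $0<t<1$. Consider a row with entries $x_1\ge x_2\ge\cdots$. Its contribution to the second derivative of $-F_{BP}$ in $t$ is

$$
W=\sum_j\frac{d_j^2}{x_j}\Big(2-\frac1{1-x_j}\Big),
$$

where terms with $d_j=0$ are omitted. Put $\gamma=1-x_1-x_2$ and $Y=\sum_{j\ge2}d_j^2/x_j$. Since $\sum_jd_j=0$, Cauchy–Schwarz gives $d_1^2\le(1-x_1)Y$.

If $x_1\le\frac12$, then $W\ge(1-2x_2)Y\ge\gamma Y$. If $x_1>\frac12$, then $W\ge\big(\frac1{x_1}-\frac1{1-x_2}\big)Y\ge\gamma Y$. For $x_1\ge\frac13$ we have $d_1^2/x_1\le2Y$, while for $x_1<\frac13$ every bracket in $W$ is at least $\frac12$. In all cases,

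$$
W\ge\frac\gamma3\sum_jd_j^2/x_j .
$$

Every row has $\gamma\ge0$, and unsaturated rows have $\gamma\ge\delta$ because $\tau\le\delta$. Since $\beta$ is a maximizer, the right derivative of $F_{BP}$ at $t=0$ is non-positive. Integrating against $(1-t)\,dt$ proves (20).

*Step 2: entries that grow substantially.* Let $E_1=\{e\in E^\circ:q_e\le(1+1/K)\beta_e\}$ and $E_2=E^\circ\setminus E_1$. From here on, let $x$ and $\xi$ be the restrictions of $q$ to $E_1$ and $E_2$.

Then $x\in\mathcal M_\delta$, and its weights are at most $1+O(1/K)$ times those of $\beta^\circ$. Hence $\ell_e(x)=O(\ell_e)$ and $\mathcal E(x)=O(\mathcal E^*)$. On $E_2$,

$$
q_e\le(K+1)(q_e-\beta_e)\le2K\tau p_e,\qquad q_e=O(K^2)\,k_e. \tag{21}
$$

So $\xi$ satisfies the third condition of (13).

Remove the saturated rows from $q$ and trim $(x,\xi)$. By (8) and (16), this lowers $\Delta$ by $O(K^{13}\mathcal E^*)$. Next remove the edges of $\xi$ one at a time. By (9), lemma 6 and parts (b) and (d) of lemma 3, removing $e$ lowers $\Delta$ by $O\big(q_e(\min(1,\ell_e)+\varepsilon)\big)$.

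By (21), the edges with $\ell_e\le\varepsilon$ cost $O(\varepsilon K^2)\mathcal D\le\frac\delta{24}\mathcal D$ in total. For the others we use Young's inequality $Lq_e\le k_e+e^L\beta_e$, with a large constant $L=L(\delta)$. Their beliefs sum to at most $Q/\varepsilon^2$, so they cost at most $\frac\delta{24}\mathcal D+O(Q/\varepsilon^2)$. The remaining vector is at most $x$. By monotonicity,

$$
\Delta(q)\le\Delta(x)+\tfrac\delta{12}\mathcal D+O(K^{13}\mathcal E^*). \tag{22}
$$

*Step 3: the other entries.* On $E_1$ we have $(q_e-\beta_e)^2\le4\beta_ek_e$. Between $\beta^\circ$ and $\max(x,\beta^\circ)$, the derivative $\partial\Lambda/\partial x_e$ is $O(\ell_e)$. Hence

$$
\Lambda(x)\le\Lambda+O(1)\sum_{e\in E_1}|q_e-\beta_e|\,\ell_e\le\Lambda+\tfrac\delta{24}\mathcal D+O(Q).
$$

Apply proposition 7, with a parameter $\eta'\le1$, to $x$ and to $\beta^\circ$. Since $\Delta(\beta)\ge\Delta(\beta^\circ)$, (22) gives

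$$
\Delta(q)-\Delta(\beta)\le2\eta'\Lambda+\tfrac\delta6\mathcal D+O\big((K/\eta')^{13}\big)\mathcal E^*.
$$

Combining this with (19) and (20),

$$
\tau\Big(\ln\frac Z{Z_{BP}}-\Delta(\beta)\Big)+\frac\delta6\,\mathcal D\le2\eta'\Lambda+O\big((K/\eta')^{13}\big)\mathcal E^*.
$$

Both terms on the left are non-negative. The lower bound on $k_e$ gives $\chi(p,\beta)\le2\mathcal D/\tau^2+2N_\delta$. Also, (8) and proposition 7 give $|\Delta(\beta)-\Lambda|\le\eta'\Lambda+O((K/\eta')^{13})\mathcal E^*$. The choice $\eta'=c\tau^2\eta$ completes the proof. ∎

**Example.** As a check on the leading constant, take the $d$-dimensional torus with any even side greater than $2K$, where $K=\lceil4\ln d\rceil$ and $d\to\infty$. Here $w_e=1/(2d-1)$. There are $O(d^2)$ five-step walks between two given vertices, so $A_k=O(d^{-3})$ entrywise for $k\ge5$. It follows that $\mathcal E=O(Nd^{-3})$, and that the $2N\binom d2$ squares dominate $\Lambda$. Theorem 4 with $\eta=1/\ln d$ gives

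$$
\frac1{2N}\ln\frac Z{Z_{BP}}=\frac{1+o(1)}{32d^2}.
$$

The $d^{-2}$ coefficient of $(2N)^{-1}\ln Z_{BP}$ is $1/48$. The sum $1/48+1/32=5/96$ agrees with Federbush's formal expansion [24].

## 6. A Lower Bound without Remainder

The remainder in theorem 4 may exceed $\Lambda$. The following bound holds regardless.

**Proposition 8.** *For every $x\in\mathcal M_\delta$, we have $\Delta(x)\ge cK^{-4}\Lambda(x)$.*

**Proof.** Work in the model $tx$, with $1-2/K\le t\le1-1/K$. Every $m_v$ is at least $1/K$, so $C(u,v)\le K$ by (6). Thus $z_f\le K$ in lemma 5, and (11) gives

$$
y_f\ge(1-r_f)z_f-\frac{z_f}K-Kr_fz_{\bar f}\ge\Big(1-\frac1K\Big)z_f-2K^2r_f.
$$

Iterate (10) for $K$ steps, starting from $v$ itself:

$$
1=C(v,v)\ge\sum_{k=0}^K\Big(1-\frac1K\Big)^kA_k(v,v)-2K^2\sum_a\Gamma(v,a)\sum_{f\ni a}w_fr_f .
$$

The term $k=0$ cancels the left side. Sum over $v$, and use lemma 3(a) and $\operatorname{tr}B^k\le\operatorname{tr}A_k$. This yields

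$$
\Lambda(tx)=O(K^3)\sum_ex_er_e(tx).
$$

On our interval $\Lambda(tx)\ge c\Lambda(x)$, and always $r_e\le\ln(1+\rho_e)$. The interval has length $1/K$, so the integral in (8) proves the claim. ∎

## 7. The Matching Upper Bound

It remains to bound the remainder in theorem 4 by $\Lambda$ itself.

**Lemma 9.** *At $x=\beta^\circ$, every walk with $k$ edges has weight $O(e^{-ck})$, and*

$$
Q+S=O\big(K^2\Lambda+Ne^{-c\sqrt K}\big).
$$

**Proof.** If distinct edges $e,f$ meet in a row, then

$$
w_ew_f=\frac{x_ex_f}{x_ex_f+1-x_e-x_f}\le\frac1{1+8\delta}.
$$

Pairing consecutive edges of a walk at rows gives the first claim. Next, $\ell_e=O(K)$ and $\sum_ew_e\ell_e\le K\Lambda$, so $Q=O(K^2\Lambda)$.

*The matrix $A_K$ is close to one of low rank.* Let $\tilde B_{ff'}=\sqrt{w_fw_{f'}}$ when $f'$ can follow $f$, and zero otherwise. Schur's test with the vector $\sqrt{x_f(1-x_f)}$ on the support gives $\|\tilde B\|\le1$. Moreover $A_K=U\tilde B^{K-1}U'^{\,T}$. Here $U(a,f)$ is $\sqrt{w_f}$ if $f$ starts at $a$, $U'(a,f)$ is $\sqrt{w_f}$ if $f$ ends at $a$, and all other entries vanish. Both matrices have norm at most $\delta^{-1/2}$.

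Put $k=\lfloor\sqrt K\rfloor$. The squared Frobenius norm of $\tilde B^k$ is a sum over pairs of walks with $k+1$ edges that share their first and last edges. Those two edges are weighted only once. Pairs of equal walks contribute $O(Ne^{-ck})$, by the first claim and lemma 3(a).

For two distinct walks, remove the maximal common prefix and suffix. The two middle parts form a rooted oriented loop of length at most $2k\le K$, and this loop determines them. The sums over prefixes and over suffixes are $O(1)$, again by the first claim and lemma 3(a). Hence

$$
\|\tilde B^k\|_F^2=O(K\Lambda+Ne^{-ck}).
$$

Splitting the singular values at $\frac12$, write $\tilde B^k=X+Y$, with $\operatorname{rank}X\le4\|\tilde B^k\|_F^2$ and $\|Y\|\le\frac12$. Let $j=\lfloor(K-1)/k\rfloor$. Then $\tilde B^{kj}-Y^j$ has rank at most $j\operatorname{rank}X$. So $A_K$ is within operator distance $2^{-j}/\delta$ of a matrix of rank

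$$
n_0=O\big(K^2\Lambda+Ne^{-c\sqrt K}\big).
$$

*From low rank to $S$.* Choose $\varphi:V\to V$ with $\sigma_v=A_K(\varphi(v),v)$, and put $L=2^{j/3}$. At most $2N/L$ fibres of $\varphi$ have more than $L$ elements. By lemma 3(a), each contributes at most $1/\delta$ to $S$.

The other fibres contribute $\operatorname{tr}(\Phi A_K)$, where $\Phi(v,u)=\mathbf 1_{u=\varphi(v)}$ for $v$ in those fibres and the remaining rows vanish. We have $\|\Phi\|\le\sqrt L$. Thus all singular values of $\Phi A_K$ are at most $\sqrt L/\delta$, and all but $n_0$ are at most $2^{-j}\sqrt L/\delta$.

Weyl's inequality [23] bounds the product of the $n$ largest eigenvalue moduli by the product of the $n$ largest singular values. So all but $2n_0$ eigenvalues of $\Phi A_K$ have modulus at most $2^{-j/2}\sqrt L/\delta$. Every eigenvalue has modulus at most $1/\delta$, by the bound on row sums. Altogether $S=O(n_0+N2^{-j/3})$. ∎

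**Theorem 10.** *Let $P$ be any non-negative matrix with $Z>0$, and let $\Lambda=\Lambda(\beta^\circ)$. For every $K\ge4$,*

$$
cK^{-4}\Lambda\ \le\ \ln\frac Z{Z_{BP}}\ \le\ O(K^\nu)\,(\Lambda+N_\delta)+O\big(Ne^{-c\sqrt K}\big).
$$

*If no row is saturated and $K=\lceil C_\delta\ln^2N\rceil$, with a suitable constant $C_\delta$, then*

$$
c\,(\ln N)^{-8}\Lambda\le\ln\frac Z{Z_{BP}}\le O\big((\ln N)^\nu\big)\Lambda,\qquad \chi(p,\beta)\le O\big((\ln N)^\nu\big)\ln\frac Z{Z_{BP}} .
$$

**Proof.** By (2) and (8), $\ln(Z/Z_{BP})\ge\Delta(\beta^\circ)$, so proposition 8 gives the lower bound. Theorem 4 with $\eta=1$ and lemma 9 give the upper bound, and the same upper bound for $\chi(p,\beta)$.

If no row is saturated, then $N\ge3$ and the chain in lemma 3(a) is stochastic. Hence $S\ge\sum_vA_K(u,v)\ge1$. For large $C_\delta$, the term $O(Ne^{-c\sqrt K})$ in lemma 9 is at most $\frac12$, which forces $K^2\Lambda\ge c$. The additive remainder is then absorbed into $O(K^\nu)\Lambda$. ∎

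**Remark.** Neither loss in theorem 10 can be removed altogether. For the all-ones matrix, $\Lambda=O(\ln K)$, while Stirling's formula gives $\ln(Z/Z_{BP})=\frac12\ln N+O(1)$. So a factor of order $\ln N/\ln\ln N$ is needed at this truncation. For a disjoint union of 4-cycles, every row is saturated and $\Lambda=0$, while $\ln(Z/Z_{BP})=\frac12N_\delta\ln2$.

**Corollary 11.** *Suppose that no row is saturated and that the support of $P$ has girth at least $g$, where $g\ge4$ is even. Let $\kappa$ be the largest weight of a path with $g/2-1$ edges. Then $\kappa=O(e^{-cg})$, and*

$$
\ln(Z/Z_{BP})=O\big(N\kappa\,(g+|\ln\kappa|)^\nu\big).
$$

*In particular, let $Z$ count the perfect matchings of a $d$-regular bipartite graph with $2N$ vertices, girth $g$ and $d\ge3$. Then, with absolute constants,*

$$
0\le\ln Z-N\ln\frac{(d-1)^{d-1}}{d^{\,d-2}}\le O\big((g\ln d)^\nu\big)\,\frac N{(d-1)^{g/2-1}} .
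$$

**Proof.** The bound on $\kappa$ is in lemma 9. A walk with $g/2-1$ edges is determined by its endpoints. Hence all entries of $A_k$ are at most $\kappa/\delta$ for $k\ge g/2-1$. Take $K=g+\lceil|\ln\kappa|\rceil$. Then $S+Ne^{-K}=O(N\kappa)$, $\Lambda=O(KN\kappa)$ and $Q=O(K^2\Lambda)$. Now apply theorem 4.

In the regular case $\beta_e=1/d$ is a stationary point of the concave function $F_{BP}$, hence a maximizer. No row is saturated for $\delta=1/6$, and $w_e=1/(d-1)$. ∎

The exponent $g/2-1$ is optimal for $g=4,6,8,12$. For $K_{d,d}$, and for the incidence graphs of projective planes, generalized quadrangles and generalized hexagons of order $d-1$, we have $N=\Theta\big((d-1)^{g/2-1}\big)$. The proof of theorem 10 gives $\ln(Z/Z_{BP})\ge c(\ln N)^{-12}$ for these graphs. They and their disjoint unions therefore attain the bound up to powers of $\ln d$.

## 8. Path Forward

Three questions remain open here. (1) Saturated rows are only counted. Can a truncation adapted to the beliefs describe their contribution, including the low-temperature regime of [1]? (2) Can the polylogarithmic factors in theorem 10 be replaced by constants, if the cut-off $K$ is replaced by a vertex-dependent damping of $\zeta$? (3) Identity (1) extends to non-bipartite graphs, whereas our proofs rely on the signs in (3). Does theorem 4 have an analogue there, with odd loops counted negatively?
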